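\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\qed}{\hfill$\square$}

\title{One Rerun Suffices for Exact Inference\\ After Changepoint Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard exact tests for a change at an estimated changepoint need Gaussian noise and a separate analysis of each detection algorithm. We show that one extra run of the algorithm can replace both requirements. The data are modified so that the naive $p$-value $u$ becomes $u/\alpha$, and the null hypothesis is rejected if the changepoint is detected again. This controls the selective Type I error in finite samples for every algorithm, and a rank-based version does so for every exchangeable noise law. For the fused lasso, the Gaussian version coincides with the most powerful truncated normal test. The rank version asymptotically attains the local power of that test under Gaussian noise, both for the fused lasso and for $\ell_0$ segmentation at a well-separated change. For completely arbitrary algorithms, we show that the minimax loss of power with $q$ reruns is asymptotic to $\log(1/\alpha)/\sqrt{4\pi\log q}$.
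\end{abstract}

\section{Introduction}

Once a changepoint algorithm has been run, the analyst wants to know which of the reported changes are real. An ordinary two-sample test cannot tell, because the location being tested was chosen for looking like a change. Selective inference corrects for this by controlling the Type I error conditionally on the detection \citep{fithian,lee}. The usual model is
\begin{equation}
Y_s=\mu_s+\epsilon_s,\qquad \epsilon_s\overset{\text{iid}}{\sim}N(0,\sigma^2),\qquad s=1,\ldots,T,
\label{eq:model}
\end{equation}
with $\mu$ piecewise constant.

Building on \citet{hyun18} and \citet{hyun21}, \citet{jewell} gave exact tests that condition on a single estimated changepoint. They move the data along a line, and compute the set of positions on the line at which the changepoint is still detected. This approach has three limitations.
\begin{enumerate}
\item The set must be derived anew for each algorithm. Every data-driven step, such as choosing the penalty or removing outliers, must be included in the derivation.
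\item The noise must be Gaussian, with known variance.
\item The general-purpose substitutes for this computation are approximate, or rerun the algorithm many times, or withhold information from it.
\end{enumerate}

We remove all three limitations with the following rule.
\begin{quote}
\emph{Let $u$ be the naive one-sided $p$-value at the estimated changepoint. If $u<\alpha$, weaken the apparent change until the naive $p$-value equals $u/\alpha$, and run the algorithm once more. Reject if it reports the changepoint again.}
\end{quote}
The rule has selective level $\alpha$ in finite samples, whatever the algorithm does (Theorem~\ref{thm:rerun}). The change can be weakened by a suitable permutation of the observations near it, and then the test is valid for any noise that is exchangeable there. The same construction gives an exactly uniform, distribution-free selective $p$-value for any algorithm, using at most $h^2$ reruns for a window of half-width $h$ (Theorem~\ref{thm:rank}).

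Validity has a short proof. Most of our work goes into showing how little power is lost. For the fused lasso, one rerun reproduces the decision of the exact Gaussian test. For the fused lasso, and for $\ell_0$ segmentation at a well-separated change, the distribution-free test is asymptotically as powerful against local alternatives as the exact Gaussian test (Theorems~\ref{thm:mono} and~\ref{thm:l0}). It is also consistent under non-Gaussian noise (Theorem~\ref{thm:consistent}). Finally, we find the worst-case loss over all algorithms, including its constant (Theorem~\ref{thm:minimax}).

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:tests} defines the two tests. Sections~\ref{sec:mono}, \ref{sec:l0} and~\ref{sec:arbitrary} study their power for the fused lasso, for $\ell_0$ segmentation, and for arbitrary algorithms. Section~\ref{sec:discussion} covers extensions, including changes in slope and multiple testing. Proofs are in the appendices.

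\section{Background}
\label{sec:background}

\subsection{Changepoint detection algorithms}

A \emph{detector} is any measurable map $\cM$ that takes $y\in\R^T$ to a set of locations, each marked $+$ or $-$ for the direction of the change. If an algorithm reports no directions, they can be attached by any rule. Preprocessing and tuning are part of $\cM$, and any random seed is held fixed.

Our two main examples report the jumps of a minimizer of
\begin{align}
&\tfrac12\sum_{s=1}^T(y_s-u_s)^2+\lambda\sum_{s=1}^{T-1}1_{(u_s\ne u_{s+1})} &&\text{($\ell_0$ segmentation)},\label{eq:l0}\\
&\tfrac12\sum_{s=1}^T(y_s-u_s)^2+\lambda\sum_{s=1}^{T-1}|u_{s+1}-u_s| &&\text{(fused lasso)}.\label{eq:l1}
\end{align}

\subsection{Existing methods for inference after detection}

Fix a window size $h$ and a location $t$ with $h\le t\le T-h$, and let $W=\{t-h+1,\ldots,t+h\}$. We treat the selection event
\[
\cE=\{y:(t,+)\in\cM(y)\}.
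\]
Downward changes are handled by reflection. A test that is valid given each direction is also valid given the location alone.

Let $\nu$ be the unit vector equal to $-(2h)^{-1/2}$ on the left half of $W$, to $(2h)^{-1/2}$ on the right half, and to zero elsewhere. Put
\begin{equation}
X=\nu^\top Y/\sigma,\qquad Z=Y-\sigma X\nu,\qquad y'(x)=Z+\sigma x\nu .
\label{eq:gausspath}
\end{equation}
Under \eqref{eq:model}, $X\sim N(\theta,1)$ independently of $Z$, where $\theta=\nu^\top\mu/\sigma$. With $\xi\sim N(0,1)$, and with $X$ and $Z$ held fixed, define
\begin{equation}
\cS=\{x:y'(x)\in\cE\},\qquad p=\Pr(\xi\ge X\mid \xi\in\cS).
\label{eq:exact}
\end{equation}
The \emph{exact Gaussian test} rejects $\theta=0$ when $p\le\alpha$. By the Neyman--Pearson lemma, it is most powerful against every $\theta>0$ among tests of level $\alpha$ given $Z$ and $Y\in\cE$. It is the one-sided form of the window test of \citet{jewell}, who compute $\cS$ for binary segmentation, \eqref{eq:l0} and \eqref{eq:l1}; see also \citet{duy}. \citet{carrington} gain power by averaging over several lines, each of which requires such a computation.

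When $\cS$ is intractable, one can estimate or sample the selective distribution by running the algorithm on many perturbed data sets \citep{markovic,liu,he,gunsilius}. Monte Carlo $p$-values can be made valid for any number of draws \citep{besag,harrison}. In this spirit, \citet{hore} and \citet{wei} draw uniform permutations and keep those that preserve the detection. The resulting permutation test cannot reject until $1/\alpha-1$ permutations have been kept. \citet{wei} point out that few may be kept, and for this reason combine the idea with sample splitting. Other methods run the detector on a noisy copy of the data \citep{dharamshi}, or give simultaneous guarantees in place of conditional ones \citep{fryzlewicz,jang,jia}.

We borrow three ideas. The formula for a selective $p$-value under truncation to a half-line is classical \citep{fithian,sood}. The change of variables behind Theorem~\ref{thm:rerun} is a relative of the importance sampling argument of \citet{harrison}. Replacing ranks by a sorted Gaussian sample is due to \citet{bell}. To our knowledge, it has not been noticed that one evaluation of the algorithm reproduces the half-line test while remaining valid for every $\cS$, or that the construction of Bell and Doksum supplies a line along which to perturb the data.

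\subsection{Toy example illustrating a single rerun}

Write $\Pb=1-\Phi$ for the standard normal tail, and take $\alpha=0.05$. Suppose that, unknown to us, the detector reports a change at $t$ exactly when $X>2$.

If $X=3.2$, then $u=0.00069$ and $u/\alpha=\Pb(2.20)$. The detector reports the change again on $y'(2.20)$, so we reject. The exact $p$-value is $\Pb(3.2)/\Pb(2)=0.030$. If $X=3$, then $u/\alpha=\Pb(1.93)$. The change disappears on $y'(1.93)$, so we do not reject. The exact $p$-value is $0.059$. In both cases we reach the exact decision without learning the threshold.

\section{Two new tests that use one rerun}
\label{sec:tests}

\subsection{A test for an arbitrary detector}

We use only one feature of \eqref{eq:gausspath}. A \emph{path} for a null hypothesis $H_0$ consists of statistics $X\in\R$ and $Z$, possibly randomized, and data sets $y'(x)$ given by a known measurable function of $(x,Z)$, such that
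\begin{itemize}
\item $y'(X)=Y$;
\item under every law in $H_0$, $X\sim N(0,1)$ independently of $Z$.
\end{itemize}
We call \eqref{eq:gausspath} the \emph{Gaussian path}. For any path, define $\cS$ and $p$ by \eqref{eq:exact}.

Fix $\alpha\in(0,1)$, let $z_\alpha=\Pb^{-1}(\alpha)$, and define two mutually inverse maps by
\[
\Pb(x^-)=\Pb(x)/\alpha\quad(x>z_\alpha),\qquad\qquad \Pb(x^+)=\alpha\Pb(x)\quad(x\in\R).
\]
Having observed $Y\in\cE$, the \emph{rerun test} rejects $H_0$ if
\begin{equation}
X>z_\alpha\quad\text{and}\quad y'(X^-)\in\cE.
\label{eq:rerun}
\end{equation}

\begin{thm}
\label{thm:rerun}
Consider any path for $H_0$ and any measurable set $\cE$.
\begin{enumerate}
\item[(a)] Under $H_0$, the rerun test has level $\alpha$ given $Z$ and $Y\in\cE$, and hence given $Y\in\cE$.
\item[(b)] Whenever $\cS$ is an interval that is unbounded above, the rerun test rejects if $p<\alpha$ and does not reject if $p>\alpha$.
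\end{enumerate}
\end{thm}

The theorem does not use the form of $\nu$ or of $\cE$. It therefore covers contrasts between neighboring changepoints, provided that $\cE$ fixes the neighbors. It applies equally to selection problems that have nothing to do with changepoints.

\subsection{A test for an arbitrary detector and arbitrary noise}

We now drop \eqref{eq:model} and consider
\begin{equation}
H_0:\ \text{the law of $Y$ is invariant under permutations of the coordinates in $W$.}
\label{eq:exch}
\end{equation}
This holds when the observations are independent and their distribution does not change within $W$. That distribution may be unknown, discrete or heavy-tailed.

The \emph{rank path} is built in three steps.
\begin{enumerate}
\item Let $Y_{(1)}\le\cdots\le Y_{(2h)}$ be the sorted observations in $W$. Let $R_s$ be the rank of $Y_s$, with ties broken uniformly at random.
\item Sort $2h$ fresh independent standard normal variables to get $G_{(1)}<\cdots<G_{(2h)}$. Put $V_s=G_{(R_s)}$ for $s\in W$, and $X=\sum_{s\in W}\nu_sV_s$.
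\item Let $y'(x)$ agree with $Y$ outside $W$. For $s\in W$, put $y'_s(x)=Y_{(j)}$, where $j$ is the rank of the $s$th entry of $V+(x-X)\nu$ within $W$. In a tie, the later timepoint gets the higher rank.
\end{enumerate}
Here $Z$ consists of the data outside $W$, the sorted observations in $W$, and $V-X\nu$. We refer to \eqref{eq:rerun} on this path as the \emph{rank rerun test}.

\begin{thm}
\label{thm:rank}
The rank path is a path for \eqref{eq:exch}. Consequently, for every detector and every law satisfying \eqref{eq:exch}:
\begin{enumerate}
\item[(a)] the rank rerun test has level $\alpha$ given $Y\in\cE$;
\item[(b)] the $p$-value \eqref{eq:exact} on the rank path is exactly uniform given $Y\in\cE$, and can be computed with at most $h^2$ reruns.
\end{enumerate}
\end{thm}

\subsection{Intuition for the rerun}

A selective test must keep the null probability of detecting and rejecting below $\alpha$ times the null probability of detecting. The rerun test computes neither probability. It pairs each data set on which it rejects with another on which the changepoint is also detected, and which is $1/\alpha$ times as likely under the null. No partner is used twice, and so the inequality follows.

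The partner is close to the observed data when the evidence is strong, since $x-x^-\approx\log(1/\alpha)/x$ for large $x$. On the rank path, it is reached by exchanging observations of neighboring ranks across $t$. A real change tends to survive such exchanges, whereas a uniform permutation of the window erases the difference between its halves.

\section{Power for the fused lasso and other monotone detectors}
\label{sec:mono}

Call a set $\cE\subset\R^T$ \emph{monotone at $t$} if
\[
y\in\cE,\quad \tilde y_s\le y_s\ \text{ for } s\le t,\quad \tilde y_s\ge y_s\ \text{ for } s>t\qquad\Longrightarrow\qquad \tilde y\in\cE.
\]

\begin{prop}
\label{prop:mono}
If $\cE$ is monotone at $t$, then on both paths $\cS$ is empty or an interval that is unbounded above. For the fused lasso with any fixed $\lambda$, the selection event $\cE$ is monotone at $t$.
\end{prop}

Hence, by Theorem~\ref{thm:rerun}(b), one additional fused lasso fit gives the decision of the exact Gaussian test, almost surely and for every $\mu$. The next result bounds the cost of also giving up the Gaussian assumption. It concerns changes of order $\sigma/\sqrt h$, the scale at which a window test has nontrivial power.

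\begin{thm}
\label{thm:mono}
Assume \eqref{eq:model} with $\max_W\mu-\min_W\mu\le B\sigma/\sqrt h$, and let $\cE$ be monotone at $t$. For every $\kappa>0$ there is a constant $C=C(\alpha,B,\kappa)$ such that
\begin{multline*}
\bigl|\Pr(\text{rank rerun test rejects}\mid Y\in\cE)-\Pr(\text{exact Gaussian test rejects}\mid Y\in\cE)\bigr|\\
\le Ch^{-1/5}+\frac{Ch^{-\kappa}}{\Pr(Y\in\cE)}.
\end{multline*}
\end{thm}

The constant does not depend on $T$, on the detector, or on $\mu$ outside the window. The bound tends to zero even when the detection has polynomially small probability. This matters because any one location is rarely selected when the change is small.

\section{Power for $\ell_0$ segmentation}
\label{sec:l0}

For $\ell_0$ segmentation, we show that near a detectable change the detector almost always agrees with a monotone one. Consider a sequence of problems in which
\begin{equation}
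\mu_s=m-\delta/2\ \text{ for }\tau-L<s\le\tau,\qquad \mu_s=m+\delta/2\ \text{ for }\tau<s\le\tau+L,
\label{eq:local}
\end{equation}
with $\delta>0$. Elsewhere $\mu$ is arbitrary, and may contain undetectable changes. The penalty in \eqref{eq:l0} may be chosen from the data by any rule that takes values in a deterministic range $[\lambda_1,\lambda_2]$. We assume that
\begin{equation}
h\to\infty,\qquad L/\max(h,\lambda_2/\delta^2)\to\infty .
\label{eq:regime}
\end{equation}
The length $L$ may be smaller than the distance to the neighboring changes.

\subsection{Comparison with exact tests under Gaussian noise}

Let $N=\{t:|t-\tau|<h\}$ be the set of locations whose window contains the change. For a family of tests $\psi=(\psi_t)$, define
\[
\mathrm{Power}(\psi)=\sum_{t\in N}\Pr(t\text{ is reported and }\psi_t\text{ rejects}).
\]
Let $\Psi$ be the class of families in which each $\psi_t$ has level $\alpha$ for $\theta=0$, given that $t$ is reported and given $Z$ in \eqref{eq:gausspath}. These tests may use $\sigma$ and full knowledge of the detector. The class contains the exact Gaussian test, the window test of \citet{jewell}, and their versions with additional conditioning.

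\begin{thm}
\label{thm:l0}
Assume \eqref{eq:model}, \eqref{eq:local} and \eqref{eq:regime}, with $\lambda_1\ge32\sigma^2\log L$ and $\delta\sqrt h/\sigma\to B\in(0,\infty)$. Then, on both the Gaussian path and the rank path,
\[
\mathrm{Power}(\text{rerun test})\ \ge\ \sup_{\psi\in\Psi}\mathrm{Power}(\psi)-o(1).
\]
\end{thm}

In this regime, then, no test in $\Psi$ gains anything asymptotically from knowing the noise law, its variance, or the set $\cS$.

\subsection{Consistency under general noise}

Let $M_L=\max_I(\sum_{s\in I}\epsilon_s)^2/|I|$, where $I$ ranges over the intervals in $(\tau-L,\tau+L]$.

\begin{thm}
\label{thm:consistent}
Let $Y_s=\mu_s+\epsilon_s$, where the $\epsilon_s$ are iid from a fixed continuous law with mean zero and finite variance. Assume \eqref{eq:local} with $\delta$ fixed, assume \eqref{eq:regime}, and suppose that $(1+M_L)\log h=o_P(\lambda_1)$. Then, with probability tending to one, $\ell_0$ segmentation reports exactly one location in $N$, and the rank rerun test rejects there.
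\end{thm}

For sub-Gaussian noise, $M_L=O_P(\log L)$, so $\lambda_1/\log^2L\to\infty$ suffices. The lower bounds on $\lambda_1$ in both theorems keep the detector from fitting noise near $\tau$. They play no role in validity.

\section{Power for arbitrary detectors}
\label{sec:arbitrary}

If $\cS$ is irregular, $X^-$ may fall in one of its gaps. We now ask how much of the resulting loss can be recovered with more reruns.

Assume \eqref{eq:model}. A \emph{$q$-rerun test} sees $Y$, and evaluates the detector on at most $q$ further data sets, chosen adaptively and possibly at random. It has no other access to the detector. It must have level $\alpha$ given $Y\in\cE$ for every detector and every $\mu$ with $\theta=0$. Define the minimax loss
\[
\mathcal R_q=\inf_{\psi}\ \sup_{\cM,\ \mu:\,\theta\ge0}\bigl\{\Pr(Y\in\cE,\ p\le\alpha)-\Pr(Y\in\cE,\ \psi\text{ rejects})\bigr\},
\]
where $\psi$ ranges over $q$-rerun tests and $p$ is computed on the Gaussian path. The loss is measured in the probability of both detecting and rejecting.

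\begin{thm}
\label{thm:minimax}
For fixed $\alpha$, as $q\to\infty$, uniformly in $T$ and $h$,
\[
\mathcal R_q=(1+o(1))\,\frac{\log(1/\alpha)}{\sqrt{4\pi\log q}}.
\]
If $\theta$ is restricted to a bounded set, then the minimax loss is $O(q^{-1/12})$.
\end{thm}

Thus a number of reruns that depends on neither the detector nor the sample size brings the loss below any $\varepsilon$. In the worst case, that number is exponential in $1/\varepsilon^2$. In the hardest instances, $\cS$ is a half-line far in the tail together with one tiny interval in the bulk of the null distribution. The exact test profits from that interval, and reruns are unlikely to find it. Some structure, such as that in Sections~\ref{sec:mono} and~\ref{sec:l0}, is therefore necessary for a few reruns to lose nothing.

\section{Discussion}
\label{sec:discussion}

\subsection{Larger conditioning sets}

The test of \citet{carrington} conditions on less than $Z$. It lies outside $\Psi$, and can be more powerful. One rerun can also make such a test valid for detectors other than the one it was derived for.

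Let $Z_0$ be sufficient under $H_0$. Let $\cO$ be a tractable surrogate for $\cE$, and let $\psi$ have level $\alpha$ given $Z_0$ and $Y\in\cO$. Draw a fresh $Y'$ from the null law given $Z_0$ and $\cO$. Reject if $Y\in\cE\cap\cO$, $\psi$ rejects, and $Y'\in\cE$. Under $H_0$,
\[
\Pr(\text{reject}\mid Z_0)\le\alpha\Pr(Y\in\cO\mid Z_0)\,\Pr(Y\in\cE\mid Y\in\cO,Z_0)\le\alpha\Pr(Y\in\cE\mid Z_0).
\]
The resulting test is valid however poor the surrogate is, and it equals $\psi$ when $\cO=\cE$.

\subsection{Extensions to related problems}

\citet{jewell} single out the continuous change-in-slope estimator of \citet{cpop} as hard to handle with their recursions. Theorem~\ref{thm:rerun} gives a valid test for it, even when $\sigma$ is unknown.

Let $H_0$ state that $\mu$ is linear on $W$, with $h\ge2$ and iid Gaussian noise. Let $r$ be the residual from the least squares line on $W$. Let $a$ be the unit vector along the corresponding residual of $s\mapsto(s-t)_+$, and write $r=\|r\|(\rho a+\sqrt{1-\rho^2}\,e)$ for a unit vector $e\perp a$. By spherical symmetry, $\rho$ has a known continuous distribution function $F$ under $H_0$. It is independent of $\|r\|$, $e$, the fitted line, and the data outside $W$. Taking these as $Z$, with $X=\Phi^{-1}(F(\rho))$, gives a path.

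\subsection{Additional extensions}

\paragraph{Multiple testing}
Fix in advance numbers $n_k\in\{1,\ldots,k\}$. If $k$ changepoints are reported, test each at level $\alpha n_k/k$, with the condition $|\cM(y)|=k$ added to its selection event. Announce the rejections only if there are at least $n_k$ of them. By Theorem~\ref{thm:rerun}, the expected number of false rejections on the event $|\cM(Y)|=k$ is at most $\alpha n_k\Pr(|\cM(Y)|=k)$. Dividing by $n_k$ and summing over $k$ shows that the false discovery rate is at most $\alpha$. The choice $n_k=1$ controls the familywise error rate. Each changepoint still costs one rerun, and the windows may overlap.

\paragraph{Several levels}
The level must be chosen before the rerun, because the decisions need not be nested in $\alpha$. One may test at prespecified levels $\alpha_1>\alpha_2>\cdots$ and stop at the first failure. The last level passed, or $1$ if there is none, is a valid selective $p$-value.

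\paragraph{Open questions}
For binary segmentation and for changes in slope we have proved validity, but no analogue of Theorem~\ref{thm:l0}. That theorem also leaves out changes near the detection threshold. We have not studied the power numerically.

\appendix

\section{Details related to Section~\ref{sec:tests}}

\subsection{Proof of Theorem~\ref{thm:rerun}}

Write $\Pr_0$ and $\E_0$ for a law in $H_0$. Then $\Pb(X)$ is uniform and independent of $Z$. The event $X>z_\alpha$ has probability $\alpha$. Given this event, $\Pb(X^-)=\Pb(X)/\alpha$ is again uniform and independent of $Z$. Since $X=(X^-)^+$, every measurable $F\ge0$ satisfies
\begin{equation}
\E_0\bigl[F(X,X^-,Z)\,1_{(X>z_\alpha)}\bigr]=\alpha\,\E_0\bigl[F(X^+,X,Z)\bigr].
\label{eq:transport}
\end{equation}
The set $\cS$ depends only on $Z$, so
\[
\Pr_0(X\in\cS,\ X>z_\alpha,\ X^-\in\cS\mid Z)\le\Pr_0(X>z_\alpha,\ X^-\in\cS\mid Z)=\alpha\Pr_0(X\in\cS\mid Z).
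\]
This proves (a), because $X\in\cS$ is the event $Y\in\cE$.

For (b), let $b\ge-\infty$ be the left endpoint of $\cS$, so that $p=\Pb(X)/\Pb(b)$. If $p<\alpha$, then $X>z_\alpha$ and $X^->b$. If $p>\alpha$, then either $X\le z_\alpha$ or $X^-<b$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Under \eqref{eq:exch}, $R$ is a uniform permutation, independent of the sorted window and of the data outside it. A sorted Gaussian sample arranged in an independent uniform order is an iid Gaussian sample. Hence $V\sim N(0,I_{2h})$, independently of the sorted window and the outside data. It follows that $X\sim N(0,1)$ independently of $Z$.

The vector $V+(x-X)\nu$ is a function of $(x,Z)$, and hence so is $y'(x)$. Since $V$ has ranks $R$, we have $y'(X)=Y$. The construction is therefore a path, and (a) follows from Theorem~\ref{thm:rerun}.

Given $Z$ and $Y\in\cE$, $X$ is standard normal truncated to $\cS$, so $p$ is uniform. As $x$ varies, the ranks of $V+(x-X)\nu$ change only when an entry in the right half crosses an entry in the left half. Each of these $h^2$ pairs crosses once, at a known value of $x$. Thus $y'(x)$ is constant on each of at most $h^2+1$ known intervals. One of them contains $X$, and one rerun on each of the others determines $\cS$. \qed

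\section{Details related to Section~\ref{sec:mono}}

\subsection{Proof of Proposition~\ref{prop:mono}}

On the Gaussian path, $y'_s(x)$ is nonincreasing in $x$ for $s\le t$, and nondecreasing for $s>t$. The same holds on the rank path: the order within each half is fixed, and entries on the right only overtake entries on the left. This proves the first claim.

For the second, we recall why the fused lasso fit is order preserving. Let $f_y$ be the objective \eqref{eq:l1}, let $\tilde y\le y$, and let $\tilde u$ and $u$ be the two fits. The penalty is submodular, so
\[
f_y(u\vee\tilde u)+f_{\tilde y}(u\wedge\tilde u)\le f_y(u)+f_{\tilde y}(\tilde u)-(y-\tilde y)^\top(\tilde u-u)_+\le f_y(u)+f_{\tilde y}(\tilde u).
\]
The minimizers are unique, and so $u\vee\tilde u=u$.

Now replace $|u_{t+1}-u_t|$ by $u_{t+1}-u_t$ in \eqref{eq:l1}. Both objectives are strictly convex, and they agree on the open set $\{u_t<u_{t+1}\}$. Thus one has its minimizer in that set if and only if the other does. The modified problem separates into fused lasso problems for $(y_1,\ldots,y_{t-1},y_t+\lambda)$ and $(y_{t+1}-\lambda,y_{t+2},\ldots,y_T)$. Lowering the data on the left cannot raise the first fit, and raising the data on the right cannot lower the second. Hence $u_t<u_{t+1}$ is preserved. \qed

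\subsection{The distribution of the rerun data}

Assume \eqref{eq:model}, and rescale so that $\sigma=1$. Let $\mu^0$ be $\mu$ with its entries in $W$ replaced by their average $\bar\mu$. Put $v=\mu-\mu^0$, so that $\theta=\nu^\top v$. Let $\Pr_0$ be the law with mean $\mu^0$, which is a null law for both paths. The true law has density $\Lambda(Y)=\exp(v^\top Y-\|v\|^2/2)$ with respect to $\Pr_0$, also when the auxiliary randomness is included.

On either path, write $Y^\pm=y'(X^\pm)$. Events involving $Y^-$ are understood to include $X>z_\alpha$. By \eqref{eq:transport}, for any measurable set $\mathcal A$,
\begin{equation}
\Pr(Y^-\in\mathcal A)=\alpha\E_0[\Lambda(Y^+)1_{\mathcal A}(Y)]=\E[w\,1_{\mathcal A}(Y)],\qquad w=\alpha\exp\{v^\top(Y^+-Y)\}.
\label{eq:w}
\end{equation}
We mark the Gaussian and rank paths by subscripts $\mathrm G$ and $\mathrm R$. With $D(x)=x^+-x$,
\begin{equation}
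w_{\mathrm G}=\alpha\exp\{\theta D(\nu^\top Y)\}.
\label{eq:wG}
\end{equation}
The derivative of $x\mapsto x^+$ is the ratio of the normal hazard rates at $x$ and at $x^+$, which lies in $(0,1)$. Hence $D$ is $1$-Lipschitz.

\begin{lem}
\label{lem:compare}
Suppose that $\max_W\mu-\min_W\mu\le B/\sqrt h$. For every $\kappa>0$ there is a constant $C=C(\alpha,B,\kappa)$ such that, for all measurable $\mathcal A$,
\[
|\Pr(Y^-_{\mathrm R}\in\mathcal A)-\Pr(Y^-_{\mathrm G}\in\mathcal A)|\le Ch^{-1/5}\,\Pr(Y^-_{\mathrm G}\in\mathcal A)+Ch^{-\kappa}.
\]
\end{lem}

\noindent\emph{Proof.}
Let $n=2h$, extend $V$ by zero outside $W$, and note that $|\theta|\le\|v\|\le B$. We first show that $Y$ and $V$ have nearly the same contrasts under $\Pr_0$.

Put $d_j=Y_{(j)}-\bar\mu-G_{(j)}$. Then $\|d\|_1/n$ is the $L^1$ distance between the empirical distribution functions of two independent standard normal samples. Therefore
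\[
\E_0\|d\|_1\le n\int\sqrt{2\Phi(x)\Pb(x)/n}\,dx\le C\sqrt n .
\]
Also $\E_0\|d\|_\infty\le C\sqrt{\log n}$. Since $\|d\|_2^2\le\|d\|_1\|d\|_\infty$, Cauchy--Schwarz gives $\E_0\|d\|_2\le C(n\log n)^{1/4}$. Sorting is $1$-Lipschitz, so Gaussian concentration yields $\E_0\|d\|_2^k\le C_k(n\log n)^{k/4}$ for every $k\ge2$.

Given $d$, the permutation $R$ is uniform. Fix $I\subset W$, and let $\bar d$ be the average of the $d_j$. A convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement \citep[Theorem~4]{hoeffding}. For independent centered $\xi_i$, the inequality of \citet{rosenthal} states that $\E|\sum\xi_i|^k\le C_k\{(\sum\E\xi_i^2)^{k/2}+\sum\E|\xi_i|^k\}$. Together these give
\[
\E_0\Bigl[\Bigl|\sum_{s\in I}(d_{R_s}-\bar d)\Bigr|^k\Bigm| d\Bigr]\le C_k\|d\|_2^k .
\]
Let $a$ be either $\nu$ or $v$. Its entries on $W$ sum to zero and have range at most $C/\sqrt h$. Hence
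\[
a^\top(Y-V)=\int_{\min_Wa}^{\max_Wa}\ \sum_{s\in W:\,a_s>c}(d_{R_s}-\bar d)\,dc .
\]
Minkowski's inequality gives $\E_0|a^\top(Y-V)|^k\le C_k(\log n/n)^{k/4}$. Taking $k$ large,
\begin{equation}
\Pr_0\bigl(|a^\top(Y-V)|>h^{-1/5}\bigr)\le Ch^{-2\kappa}.
\label{eq:close}
\end{equation}

Let $V^+=V+D(\nu^\top V)\nu$. By \eqref{eq:transport}, the null law of $(X^+,Z)$ has density at most $1/\alpha$ with respect to that of $(X,Z)$. So \eqref{eq:close} also holds for the pair $(Y^+_{\mathrm R},V^+)$. From \eqref{eq:w} and \eqref{eq:wG},
\[
\log(w_{\mathrm R}/w_{\mathrm G})=\theta\{D(\nu^\top V)-D(\nu^\top Y)\}+v^\top(Y^+_{\mathrm R}-V^+)-v^\top(Y-V).
\]
This is at most $(B+2)h^{-1/5}$ in absolute value, outside an event $\mathcal B$ with $\Pr_0(\mathcal B)\le Ch^{-2\kappa}$. On either path $\E_0\Lambda(Y^+)^2\le e^{B^2}/\alpha$, so Cauchy--Schwarz gives
\[
\E[w1_{\mathcal B}]=\alpha\E_0[\Lambda(Y^+)1_{\mathcal B}]\le Ch^{-\kappa}.
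\]
The lemma now follows from \eqref{eq:w}. \qed

\subsection{Proof of Theorem~\ref{thm:mono}}

By Proposition~\ref{prop:mono}, $Y^-\in\cE$ implies $Y\in\cE$ on both paths. The probability of detecting and rejecting is therefore $\Pr(Y^-_{\mathrm R}\in\cE)$ for the rank rerun test. By Theorem~\ref{thm:rerun}(b), it is $\Pr(Y^-_{\mathrm G}\in\cE)\le\Pr(Y\in\cE)$ for the exact Gaussian test. Apply Lemma~\ref{lem:compare} with $\mathcal A=\cE$, and divide by $\Pr(Y\in\cE)$. \qed

\section{Details related to Section~\ref{sec:l0}}

\subsection{The local structure of $\ell_0$ segmentation}

Put $\rho_0=\lceil\max(h,\lambda_2/\delta^2)\rceil$ and $A=\lfloor(L/\rho_0)^{1/5}\rfloor$, so that $A\to\infty$ by \eqref{eq:regime}. For $|s-\tau|\le L$, let $Q_s=\sum_{\tau-L<i\le s}(y_i-m)$. We say that $y$ has an \emph{$\eta$-sharp minimum} at $t$ if
\[
Q_s-Q_t\ge\eta\delta|s-t|\qquad\text{whenever }|s-\tau|\le L .
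\]
The next lemma uses the usual exchange arguments for \eqref{eq:l0}; compare \citet{wang}.

\begin{lem}
\label{lem:l0}
Let $A\ge257$ and $\lambda\in[\lambda_1,\lambda_2]$. Suppose that $e=y-\mu$ satisfies
\begin{equation}
\Bigl(\sum_{s\in I}e_s\Bigr)^2\le\lambda_1|I|/4\qquad\text{for all intervals }I\subset(\tau-L,\tau+L].
\label{eq:noise}
\end{equation}
Then any minimizer $\hat u$ of \eqref{eq:l0} has at most one changepoint within distance $\rho_0$ of $\tau$. If $y$ also has an $\eta$-sharp minimum at $t$, with $|t-\tau|\le\rho_0$ and $\eta>3/\sqrt{A-1}$, then $\hat u$ has an upward jump at $t$.
\end{lem}

\noindent\emph{Proof.}
Let $I$ be an interval inside $(\tau-L,\tau]$ or $(\tau,\tau+L]$, with mean level $\mu_I$. We use two facts.
\begin{enumerate}
\item[(i)] For any constant $c$, \eqref{eq:noise} gives $\frac12\sum_I(y_s-c)^2\ge\frac12\sum_Ie_s^2-\lambda/8$.
\item[(ii)] If $\hat u=c$ on $I$, then $|c-\mu_I|\le3\sqrt{\lambda/|I|}$. Indeed, refitting $I$ by its average $\bar y_I$ adds at most two changepoints, so $|I|(c-\bar y_I)^2/2\le2\lambda$. Moreover, $|\bar y_I-\mu_I|\le\frac12\sqrt{\lambda/|I|}$.
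\end{enumerate}
Suppose that three consecutive changepoints lie in $[\tau-L,\tau]$, or in $[\tau,\tau+L]$. Replacing $\hat u$ by $\mu$ between the outer two saves at least $\lambda$ in penalty, and by (i) costs at most $\lambda/4$ in loss. This is impossible, so at most four changepoints lie within distance $L$ of $\tau$.

Consequently, for some $\rho\in\{\rho_0,A\rho_0,\ldots,A^4\rho_0\}$, no changepoint $s$ satisfies $\rho\le|s-\tau|<A\rho$. Then $\hat u$ equals a constant $c_-$ on $(\tau-A\rho,\tau-\rho+1]$, and a constant $c_+$ on $[\tau+\rho,\tau+A\rho]$. By (ii),
\[
|c_\pm-(m\pm\delta/2)|\le\gamma:=3\sqrt{\frac{\lambda}{(A-1)\rho}}\le\frac{3\delta}{\sqrt{A-1}}<\frac\delta2 .
\]
Thus $c_-<c_+$, and the number $k$ of changepoints with $|s-\tau|<\rho$ is at least one.

On $(\tau-\rho,\tau+\rho]$, compare $\hat u$ with the fit that jumps from $c_-$ to $c_+$ at $\tau$. The loss of the latter exceeds $\frac12\sum e_s^2$ by at most $\rho\gamma^2+\gamma\sqrt{\lambda\rho}<\lambda/4$. By (i), the loss of $\hat u$ is at least $\frac12\sum e_s^2-(k+2)\lambda/8$. Optimality gives $k-1\le1/4+(k+2)/8$, and so $k=1$. This proves the first claim.

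Finally, move this single changepoint to any $s$ with $|s-\tau|<A\rho$, keeping both levels fixed. Up to a constant, the objective becomes $(c_+-c_-)\{Q_s-(\bar c-m)s\}$, where $\bar c=(c_-+c_+)/2$. Since $|\bar c-m|\le\gamma<\eta\delta$, its unique minimizer is $t$. \qed

\subsection{Agreement with a monotone detector}

Let $\cE_t$ be the set of $y$ for which $(t,+)$ is reported, and $\cE'_t$ the set for which $t$ is reported with either sign. Let $\cO_t$ be the set of $y$ for which $t$ is the unique minimizer of $Q$. The sets $\cO_t$ are disjoint, and $\cO_t$ is monotone at $t$. Define
\[
\Gamma=\sum_{t\in N}\bigl\{1_{\cO_t\setminus\cE_t}(Y)+1_{\cE'_t\setminus\cO_t}(Y)\bigr\}.
\]

\begin{lem}
\label{lem:gamma}
Under the assumptions of Theorem~\ref{thm:l0}, $\E\Gamma^2\to0$.
\end{lem}

\noindent\emph{Proof.}
Take $\sigma=1$. By a union bound, \eqref{eq:noise} fails with probability at most $3L^2e^{-\lambda_1/8}\le3/L^2$. We always have $\Gamma\le2h$, and Lemma~\ref{lem:l0} gives $\Gamma\le2$ under \eqref{eq:noise}. Since $h/L\to0$, it suffices to show that $\Pr(\Gamma>0)\to0$. By Lemma~\ref{lem:l0}, this follows if, with probability tending to one, $Y$ has an $\eta$-sharp minimum within distance $\rho_0$ of $\tau$, where $\eta=4/\sqrt{A-1}\to0$.

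Fix $K$ and let $n=\lceil K/\delta^2\rceil$, which is eventually at most $\rho_0$. The walk $Q$ has drift $\delta/2$ away from $\tau$. The H\'ajek--R\'enyi inequality shows that, with probability at least $1-64/K$,
\begin{equation}
Q_s-Q_\tau\ge\delta|s-\tau|/4\qquad\text{whenever }n\le|s-\tau|\le L.
\label{eq:far}
\end{equation}

For $|t-\tau|\le n$, let $\mathcal F_t^\eta$ be the set of $y$ such that $Q_s-Q_t>\eta\delta|s-t|$ for all $s\ne t$ with $|s-\tau|\le n$. Let $g_t$ equal $-1$ on $(\tau-n,t]$, $1$ on $(t,\tau+n]$, and zero elsewhere. Then $y\in\mathcal F_t^\eta$ if and only if $y-\eta\delta g_t\in\mathcal F_t^0$. The sets $\mathcal F^0_t$ partition $\R^T$ up to a null set, and $\mathcal F_t^\eta\subset\mathcal F_t^0$. A Gaussian change of measure gives
\begin{align*}
\Pr\Bigl(Y\in\bigcup_t\mathcal F_t^\eta\Bigr)&=\sum_t\E\bigl[1_{\mathcal F_t^0}(Y)\exp(-\eta\delta g_t^\top\epsilon-\eta^2\delta^2n)\bigr]\\
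&\ge1-\eta\delta\,\E\max_t|g_t^\top\epsilon|-\eta^2\delta^2n .
\end{align*}
By Doob's inequality, the expected maximum is $O(\sqrt n)$. Since $\delta^2n$ is bounded, the right side tends to one.

If $Y\in\mathcal F_t^\eta$ and \eqref{eq:far} holds, then for $|s-\tau|>n$ we have $Q_s-Q_t\ge Q_s-Q_\tau\ge\delta|s-t|/8$. The minimum at $t$ is therefore $\eta$-sharp once $\eta\le1/8$. Letting $K\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:l0}}

Take $\sigma=1$, and add a subscript $t$ to quantities defined for the window at $t$. For $t\in N$, eventually $0<\theta_t\le B$. Let $X^*=\max_{t\in N}|\nu_t^\top Y|$. It is at most $B$ plus $C/\sqrt h$ times the maximal absolute partial sum of $4h$ standard normal variables. Hence $\E e^{cX^*}$ is bounded for each $c$. By Lemma~\ref{lem:gamma} and Cauchy--Schwarz,
\begin{equation}
\E[\Gamma e^{cX^*}]\to0\qquad\text{for each }c.
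\label{eq:ui}
\end{equation}
We compare both sides of the theorem with $\beta=\sum_{t\in N}\Pr(Y^-_{\mathrm G,t}\in\cO_t)$. On either path, $Y_t^-\in\cO_t$ implies $Y\in\cO_t$. In particular, $\beta\le1$.

\paragraph{Lower bound for the rerun tests}
By the implication just noted,
\[
\mathrm{Power}(\text{rerun test})\ge\sum_{t\in N}\Pr(Y_t^-\in\cO_t\cap\cE_t)-\E\Gamma .
\]
By \eqref{eq:wG}, $w_{\mathrm G,t}\le\exp\{B(D(0)+X^*)\}$. On the Gaussian path, \eqref{eq:w} and \eqref{eq:ui} therefore show that the sum is $\beta-o(1)$. By Lemma~\ref{lem:compare} with $\kappa=2$, passing to the rank path changes the sum by $O(h^{-1/5})$.

\paragraph{Upper bound for $\Psi$}
Regard $\psi_t$ as a $[0,1]$-valued function of $Y$ that vanishes off $\cE'_t$. Work on the Gaussian path, and condition on $Z_t$. The section of $\cO_t$ along the path is a half-line $(b,\infty)$, with $b=b(Z_t)$ finite. Moreover, $Y^-_t\in\cO_t$ if and only if $X_t>b^+$. Let $\cS'$ be the section of $\cE'_t$, and let $l(x)=\exp(\theta_tx-\theta_t^2/2)$.

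Since $l$ is increasing, $(\psi_t-1_{(x>b^+)})(l(x)-l(b^+))\le0$ along the path. We integrate this against the standard normal law, and then use the level constraint and $\Pb(b^+)=\alpha\Pb(b)$. This gives
\begin{align*}
\E[\psi_t\mid Z_t]-\Pr(X_t>b^+\mid Z_t)&\le l(b^+)\,\alpha\{\Pr(\xi\in\cS')-\Pb(b)\}\\
&\le l(b^+)\Pr(\xi\in\cS',\ \xi\le b)\\
&=\E\bigl[e^{\theta_t(b^+-X_t)}1_{\cE'_t\setminus\cO_t}(Y)\bigm|Z_t\bigr].
\end{align*}
Fix $K>0$, and use this bound when $b\le K$. When $b>K$, use instead
\[
\psi_t\le1_{\cE'_t\setminus\cO_t}(Y)+1_{\cO_t}(Y)1_{(X^*>K)} .
\]
Taking expectations and summing over $t$,
\[
\mathrm{Power}(\psi)\le\beta+\E[\Gamma e^{B(K^++X^*)}]+\E\Gamma+\Pr(X^*>K).
\]
The right side does not depend on $\psi$. Its two middle terms vanish by \eqref{eq:ui}, and the last is uniformly small for large $K$. Hence $\sup_{\Psi}\mathrm{Power}(\psi)\le\beta+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:consistent}}

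Extend $Q_s-Q_\tau$ to an infinite two-sided random walk. It has continuous increments and positive drift away from $\tau$. Almost surely, it has a unique minimizer $\tau^*$, and by the strong law this minimum is $\eta$-sharp for some $\eta>0$. We can therefore fix $K$ and $\eta$ such that, with probability as close to one as we wish, $|\tau^*-\tau|\le K$ and the minimum is $2\eta$-sharp.

Fix an offset $t-\tau\in[-K,K]$, and let $\Delta=Y^--Y$ on the rank path at $t$. We will show that, with probability tending to one, $X>z_\alpha$ and
\begin{equation}
\|\Delta\|_2^2\le\lambda_1/16,\qquad\sum_{i\in I}|\Delta_i|\le\eta\delta|I|\quad\text{for all }I=(t,s]\text{ and }I=(s,t].
\label{eq:small}
\end{equation}
This suffices. With probability tending to one $M_L\le\lambda_1/16$, so both $Y$ and $Y^-$ satisfy \eqref{eq:noise}. When $t=\tau^*$, both have an $\eta$-sharp minimum at $t$. Lemma~\ref{lem:l0} then shows that $(t,+)$ is the only detection in $N$ for both data sets.

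\paragraph{The statistic is of order $\sqrt h$}
Let $F$ be the noise distribution function, and let $H$ be the average of the distribution functions of the observations before and after the change. Put $U_s=\Phi^{-1}(H(Y_s))$. On $W$, the $U_s$ and the $V_s$ are in the same order. Both empirical laws converge in probability to $N(0,1)$ in Wasserstein-1 distance. Hence $\sum_W|U_s-V_s|=o_P(h)$. By the law of large numbers, $X\sqrt{2/h}$ converges in probability to
\[
\E\Bigl[\Phi^{-1}\Bigl(\frac{F(\epsilon_1+\delta)+F(\epsilon_1)}2\Bigr)-\Phi^{-1}\Bigl(\frac{F(\epsilon_1)+F(\epsilon_1-\delta)}2\Bigr)\Bigr]>0 .
\]

\paragraph{The ranks move little}
The normal hazard rate at $x$ exceeds $x$, so $X-X^-\le\log(1/\alpha)/X^-$ when $X^->0$. Thus, with probability tending to one, each $V_s$ moves by at most $C/h$. The chance that one of $2h$ independent standard normal variables has $k$ others within distance $2C/h$ is at most $2h(C')^k/k!$. This tends to zero for $k=\lceil\log h\rceil$. So, with probability tending to one, no rank changes by more than $\log h$.

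Let $\omega$ be the range of the data in $W$. Each gap between consecutive order statistics is then crossed by at most $2\log h$ observations, so
\[
\|\Delta\|_1\le2\omega\log h,\qquad\|\Delta\|_2^2\le2\omega^2\log h .
\]
Since $\omega\le\delta+2\sqrt{M_L}$, the first part of \eqref{eq:small} follows. Finite variance gives $\omega=o_P(\sqrt h)$, and hence $\|\Delta\|_1=o_P(h)$.

\paragraph{The data near $t$ move little}
The $|\Delta_s|$ are exchangeable over $(\max(t,\tau),t+h]$, a block of at least $h-K$ timepoints. Given their unordered values, their running averages form a reverse martingale. By Doob's inequality, the conditional probability that some running average exceeds $\eta\delta$ is at most $\|\Delta\|_1/\{\eta\delta(h-K)\}=o_P(1)$. The same argument applies leftwards on $(t-h,\min(t,\tau)]$.

At most $K$ timepoints remain, lying between $t$ and $\tau$. For such an $s$, continuity of $F$ implies that $(Y_s-\eta\delta,Y_s)$ and $(Y_s,Y_s+\eta\delta)$ almost surely have positive mass under the law of $Y_s$. At least $h-K$ observations in $W$ share that law. With probability tending to one, each of the two intervals contains more than $\log h$ of them, and so $|\Delta_s|<\eta\delta$. This proves the second part of \eqref{eq:small}. \qed

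\section{Proof of Theorem~\ref{thm:minimax}}

Write $\ell=\log(1/\alpha)$, and let $\varphi$ be the standard normal density.

\subsection{Lower bound}

Take $\mu=\theta\sigma\nu$. Consider detectors that report $(t,+)$ if $\nu^\top y/\sigma\in\cS$, and report nothing otherwise. A rerun then reveals whether one point belongs to $\cS$, and the law of $Z$ does not depend on $\theta$.

Let $u=1/(q\log q)$, $b=\Pb^{-1}(u)$ and $\theta=b$. Choose $J=\lfloor\alpha/(2u)\rfloor$ disjoint intervals $I_1,\ldots,I_J\subset(-\infty,0]$, each of null probability $u/\alpha$. If $\cS=I_j\cup[b,\infty)$, then the exact test rejects whenever $X\ge b$.

Now fix a $q$-rerun test. If $\cS=[b,\infty)$, then by validity and the Neyman--Pearson lemma, its probability of detecting and rejecting is at most $\Pr(X\ge b^+)$. Adding $I_j$ to $\cS$ can alter the outcome only if $X$ or one of the queries in this run falls in $I_j$. For some $j$, this has probability at most $(q+1)/J=O(1/\log q)$. Hence
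\[
\mathcal R_q\ge\Pr(b\le X<b^+)-O(1/\log q).
\]
Since $b\sim\sqrt{2\log q}$ and $b^+-b\sim\ell/b$, the right side is asymptotic to $\ell/\sqrt{4\pi\log q}$.

\subsection{Upper bound}

Condition on $Z$. Fix $\eta\in(0,1)$, and define $x_0$ by $\Pb(x_0)=q^{-1+\eta}$. Split $\cS$ into $\cS_0=\cS\cap(-\infty,x_0)$ and $\cS_1=\cS\cap[x_0,\infty)$. We give a test of conditional level $\alpha$ on each part.

\paragraph{The case $X<x_0$}
Query $q$ independent standard normal points. Let $n$ be the number that lie in $\cS_0$, and let $n'$ be the number of these that are at least $X$. Reject if $(1+n')/(1+n)\le\alpha$. By exchangeability, this has level $\alpha$ given $X\in\cS_0$.

Let $\pi_0=\Pr(\xi\in\cS_0)$ and $p_0(x)=\Pr(\xi\ge x\mid\xi\in\cS_0)$. On $\cS_0$ we have $p_0(X)\le p$, so the exact test rejects only if $p_0(X)\le\alpha$. For $\theta\ge0$,
\begin{equation}
\varphi(x-\theta)/\varphi(x)\le\exp\{\max(x,0)^2/2\}\le1/\Pb(x).
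\label{eq:lr}
\end{equation}
If $\pi_0\le q^{-1+\eta/2}$, then \eqref{eq:lr} gives $\Pr(X\in\cS_0)\le q^{-\eta/2}$.

Otherwise, put $\varepsilon=q^{-\eta/6}$. The set $\{x\in\cS_0:\alpha-\varepsilon<p_0(x)\le\alpha\}$ has null probability $\varepsilon\pi_0$, and on it $\Pb(x)\ge(\alpha-\varepsilon)\pi_0$. By \eqref{eq:lr}, its probability is at most $\varepsilon/(\alpha-\varepsilon)$. Given $X=x$ with $p_0(x)\le\alpha-\varepsilon$, the variable $\alpha n-n'$ has mean at least $q\pi_0\varepsilon$ and variance at most $q\pi_0$. We reject when it is at least $1-\alpha$. By Chebyshev's inequality, we fail to do so with probability $O(1/(q\pi_0\varepsilon^2))$. In all cases, the loss on $\cS_0$ is $O(q^{-\eta/6})$.

\paragraph{The case $X\ge x_0$}
We work on the scale $\zeta=-\log\Pb(X)$, which is standard exponential under the null. Put $\zeta_0=-\log\Pb(x_0)$, $\gamma=q^{-1/2}$ and $k=\lceil\ell/\gamma\rceil$. Query those of $\zeta-\gamma,\ldots,\zeta-q\gamma$ that are at least $\zeta_0$. Reject if at least $k$ of them belong to $\cS_1$.

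To check the level, condition on $\zeta$ modulo $\gamma$. Let $\zeta_1<\zeta_2<\cdots$ be the points of $\cS_1$ on the resulting lattice. Their null masses are proportional to $e^{-\zeta_j}$. We reject only at points with $j>k$, and $\zeta_{j+k}\ge\zeta_j+\ell$. Hence $\sum_{j>k}e^{-\zeta_j}\le\alpha\sum_{j\ge1}e^{-\zeta_j}$, as required.

Among any $q$ consecutive lattice points, at most $k$ belong to $\cS_1$ and are not rejected. Cut $[\zeta_0,\infty)$ into blocks of length $q\gamma=\sqrt q$. In each block, the unrejected part of $\cS_1$ has Lebesgue measure at most $k\gamma\le\ell+\gamma$. Writing $x(\zeta)=\Pb^{-1}(e^{-\zeta})$, the density of $\zeta$ satisfies
\[
f(\zeta)=\exp\{\theta x(\zeta)-\theta^2/2-\zeta\}\le\varphi(x(\zeta)-\theta)/x(\zeta)\qquad\text{when }x(\zeta)>0 .
\]
The first block therefore contributes at most $(\ell+\gamma)\sup_{x\ge x_0}\varphi(x-\theta)/x_0$ to the loss.

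The function $x(\zeta)$ is concave, because $-\log\Pb$ is convex and increasing. Thus $f$ is unimodal. Except for at most three blocks around the mode, the supremum of $f$ on a later block is at most its average on the adjacent block nearer the mode. The suprema over the later blocks therefore sum to at most $q^{-1/2}+3\sup_{\zeta\ge\sqrt q}f(\zeta)=O(q^{-1/4})$.

\paragraph{Conclusion}
Uniformly in $\cS$ and $\theta\ge0$, the loss is at most
\[
\frac{\ell+\gamma}{x_0}\,\sup_{x\ge x_0}\varphi(x-\theta)+O(q^{-\eta/6}),\qquad\text{where } x_0\sim\sqrt{2(1-\eta)\log q}.
\]
Bounding $\varphi$ by $1/\sqrt{2\pi}$, and letting $q\to\infty$ and then $\eta\to0$, matches the lower bound. For bounded $\theta$, take $\eta=1/2$. The first term is then $q^{-1/2+o(1)}$, and the loss is $O(q^{-1/12})$. \qed

\end{document}
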